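# A minimax theorem of Ricceri with many parameters, and the Hurwitz–Radon numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a continuous linear operator from a Banach space onto a Banach space $Y$. Ricceri proved a minimax equality for concave functionals of $\Phi+\lambda\Psi$, where $\lambda$ runs over an interval and the Lipschitz constant of $\lambda\Psi$ may reach, but not exceed, the modulus of surjection of $\Phi$. We replace the interval by the unit ball of a strictly convex space of dimension $k$, for continuous concave functionals with bounded superlevel sets. If $2\le \dim Y=m<\infty$, the equality holds whenever $k\le\min\{j\ge 1: j+\rho(j)\ge m\}$, where $\rho$ is the Hurwitz–Radon function. For Euclidean norms, there are counterexamples for every larger $k$. If $Y$ is infinite-dimensional, the equality holds for every $k$, and even for the ball of any uniformly convex space when the perturbation is compact in the parameter. Neither strict convexity nor compactness can be dropped.

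**Keywords:** minimax theorem; Lipschitzian perturbation; strict convexity; Hurwitz–Radon function; vector fields on spheres.

**Mathematics Subject Classification:** 49J35; 47H09; 46B20; 57R25.

## 1. Statements of the main results

The first main theorem of Ricceri's paper [11] is a minimax equality for a one-parameter family of Lipschitzian perturbations of a linear surjection. That paper closes by observing that the topological minimax theorem behind the proof has its parameter in a real interval. The parameter is also real in the related results for real-valued operators in [10], [12] and [13], and we know of no version with several parameters.

Our aim is to find how many parameters can be allowed. The answer depends on the dimension of the target, through the number of independent vector fields on spheres.

All spaces are real unless otherwise stated. We write $B_E$ and $S_E$ for the closed unit ball and the unit sphere of a Banach space $E$, $\mathcal L(E,Y)$ for the space of continuous linear operators, and $\operatorname{tdim}$ for covering dimension. The space $E$ is locally uniformly convex if $\lambda_n,\lambda\in S_E$ and $\|\lambda_n+\lambda\|\to2$ imply $\lambda_n\to\lambda$. Uniformly convex spaces, in particular finite-dimensional strictly convex ones, are reflexive and locally uniformly convex.

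The superlevel sets of a functional $\varphi$ are the sets $\varphi^{-1}([c,+\infty[)$, $c\in\mathbf R$. As in [11], $\varphi$ is inf-connected if their complements are connected.

Let $X$, $E$ and $Y\ne\{0\}$ be Banach spaces. We call $(\Phi,\Psi)$ an *admissible pair* if $\Phi\in\mathcal L(X,Y)$ is surjective and $\Psi:X\to\mathcal L(E,Y)$ is Lipschitzian with constant at most $1/\alpha_\Phi$, where
$$\alpha_\Phi=\sup_{\|y\|\le1}\operatorname{dist}(0,\Phi^{-1}(y)).$$
For such a pair, we put
$$F(x,\lambda)=\Phi(x)+\Psi(x)\lambda .$$

If $j$ is an odd multiple of $2^{4a+b}$, with $0\le b\le3$, its Hurwitz–Radon number is $\rho(j)=8a+2^b$. For every integer $m\ge0$, set
$$\kappa(m)=\min\{j\ge1: j+\rho(j)\ge m\}.$$
This function is non-decreasing, and $m-2\log_2m-2\le\kappa(m)\le m-1$ for $m\ge2$. Its first values are as follows.

| $m$ | 0–2 | 3–4 | 5–8 | 9–16 | 17–25 | 26–32 | 33–42 |
|---|---|---|---|---|---|---|---|
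| $\kappa(m)$ | 1 | 2 | 4 | 8 | 16 | 24 | 32 |

**THEOREM 1.1.** - *Let $E$ be reflexive and locally uniformly convex, and let $(\Phi,\Psi)$ be an admissible pair such that each operator $\Psi(x)$ is compact. Let $\Lambda\subseteq B_E$ be non-empty, closed and convex, and let $\varphi:Y\to\mathbf R$ be non-constant, continuous, concave and inf-connected. Let $Q$ be a continuous linear operator from $Y$ onto a Banach space $Z$ which is bounded on each superlevel set of $\varphi$. Assume one of the following conditions:*

*(i) $Z$ is infinite-dimensional;*

*(ii) $\dim Z=m<\infty$ and $\operatorname{tdim}(\Lambda\cap S_E)<\kappa(m)$.*

*Then, for every upper semicontinuous concave function $\gamma:\Lambda\to\mathbf R$,*
$$\inf_{x\in X}\sup_{\lambda\in\Lambda}\big(\varphi(F(x,\lambda))+\gamma(\lambda)\big)=\max_{\lambda\in\Lambda}\inf_{x\in X}\big(\varphi(F(x,\lambda))+\gamma(\lambda)\big).\tag{1.1}$$
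*If this value is finite, the maximum is attained at a point of $S_E$, and the infimum on the right is $-\infty$ at every other point of $\Lambda$.*

The inequality in (ii) holds whenever $\dim E\le\kappa(m)$. Theorem 1.1 of [11] is the case $E=\mathbf R$, $Z=\{0\}$. If $\dim Y\ge2$ and the superlevel sets of $\varphi$ are bounded, then $\varphi$ is automatically inf-connected and we can take $Z=Y$.

The next theorem shows that the bound $\kappa(m)$ and the strict convexity are forced by the problem. Say that $(E,Y)$ is a *minimax pair* if
$$\sup_{x\in X}\inf_{\lambda\in B_E}\|F(x,\lambda)\|=\inf_{\lambda\in B_E}\sup_{x\in X}\|F(x,\lambda)\|\tag{1.2}$$
for every Banach space $X$ and every admissible pair $(\Phi,\Psi)$.

**THEOREM 1.2.** - *Let $E$ be a normed space of finite dimension $k\ge1$.*

*(a) If $E$ and $Y$ are Euclidean and $2\le\dim Y=m<\infty$, then $(E,Y)$ is a minimax pair if and only if $k\le\kappa(m)$.*

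*(b) If $Y$ is an infinite-dimensional Hilbert space, then $(E,Y)$ is a minimax pair if and only if $E$ is strictly convex.*

*(c) For each $m$ with $1\le m\le k$, there is an $m$-dimensional space $Y$ such that $(E,Y)$ is not a minimax pair.*

Thus, for Euclidean norms, one parameter is all that can be allowed in the plane. Eight parameters are allowed in every dimension from 9 to 16, but nine are allowed in none of these dimensions.

For some other norms on the target, the restriction on the dimension disappears.

**THEOREM 1.3.** - *Assume that any two points of $S_{Y^*}$ are joined by a polygonal line lying in $S_{Y^*}$. Let $E$ be reflexive and strictly convex, $(\Phi,\Psi)$ admissible, and $\varphi:Y\to\mathbf R$ continuous and concave, with bounded superlevel sets. Then the conclusion of Theorem 1.1 holds for all $\Lambda$ and $\gamma$ as in that theorem.*

The assumption on $Y$ is satisfied by finite-dimensional polyhedral spaces, by $L^1(\mu)$ and by $C(K)$, provided that their dimension is at least two.

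The method of [11] does not extend to several parameters (Remark 4.3), and ours is different. We first solve the problem for each linear functional on $Y$ separately. This assigns a parameter to each relevant functional, and the functionals with a given parameter form a convex cone. We then show that the assignment is constant.

The first step follows an almost norming ray, an idea familiar from the work of Kohlberg and Neyman [7] on nonexpansive mappings. The passage from a family of subspaces to vector fields on a sphere is due to Ferus [4] for smooth totally geodesic foliations. Ovsienko and Tabachnikov [8] used it for continuous fibrations by skew affine subspaces. Theorem 2.1 below extends this type of bound to convex fibres of varying shape and dimension. For linear $\Psi$, the vanishing of the left side of (1.2) is a form of local linear dependence, whose algebraic theory can be found in [2].

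## 2. Tools for the proofs

We start with three classical results, labelled by letters. The numbered statements are proved here. Standard facts of dimension theory are taken from [5].

**THEOREM 2.A** ([1], [6], [9]). - *Let $r,j\ge1$. If $S^{j-1}$ carries $r-1$ continuous tangent vector fields which are linearly independent at each point, then $r\le\rho(j)$. If $r\le\rho(j)$, there is a bilinear map $(s,a)\mapsto s\circ a$ from $\mathbf R^r\times\mathbf R^j$ to $\mathbf R^j$ with $|s\circ a|=|s||a|$.*

**THEOREM 2.B** (Vietoris–Begle; [14], Section 6.9). - *A continuous surjection between compact metric spaces whose fibres are contractible induces isomorphisms in Čech cohomology.*

**THEOREM 2.C** (Josefson–Nissenzweig; [3], Chapter XII). - *If $Z$ is an infinite-dimensional Banach space, some sequence in $S_{Z^*}$ converges weakly$^*$ to $0$.*

**THEOREM 2.1.** - *Let $m\ge2$, let $T$ be a metric space, and let $h:\mathbf R^m\setminus\{0\}\to T$ be continuous and non-constant. Assume that $C_t=h^{-1}(t)\cup\{0\}$ is a convex cone for each $t\in T$. Then $\operatorname{tdim}T\ge\kappa(m)$.*

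PROOF. The range of $h$ is the compact set $h(S^{m-1})$, and we may assume that it equals $T$. The cones $C_t$ are then non-zero, and two distinct ones meet only at $0$. Let $L_t=C_t\cap(-C_t)$ be the largest linear subspace of $C_t$. By continuity of $h$,
$$t_n\to t,\quad y_n\in C_{t_n},\quad y_n\to y\quad\Longrightarrow\quad y\in C_t,\tag{2.1}$$
and the same holds for the spaces $L_t$.

Put $r=\min_t\dim L_t$ and $U=\{t\in T:\dim L_t=r\}$. Applying (2.1) to orthonormal systems, we see that $U$ is open and that $L_t$ depends continuously on $t\in U$. We distinguish two cases.

*First case: $C_t\ne L_t$ for all $t\in U$.* Given $t\in U$, choose a unit vector $p\in C_t\setminus L_t$. Since $-p\notin C_t$, the formula
$$(y,s)\mapsto\frac{(1-s)y+sp}{|(1-s)y+sp|},\qquad 0\le s\le1,$$
defines a contraction of $C_t\cap S^{m-1}$ to $p$.

Let $W=S^{m-1}\cap h^{-1}(U)$. The map $h:W\to U$ is proper and onto. It therefore extends to a continuous surjection $W^+\to U^+$ between the one-point compactifications, with contractible fibres. As $W$ is a non-empty open subset of $S^{m-1}$, Theorem 2.B gives
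$$\check H^{m-1}(U^+;\mathbf Z)\cong\check H^{m-1}(W^+;\mathbf Z)\cong H_c^{m-1}(W;\mathbf Z)\ne0 .$$
Hence $\operatorname{tdim}U^+\ge m-1$. Now $U^+$ is the union of a point and countably many compact subsets of $T$. By the countable sum theorem, $\operatorname{tdim}T\ge m-1\ge\kappa(m)$.

*Second case: $C_{t_0}=L_{t_0}$ for some $t_0\in U$.* Put $L=L_{t_0}$, $N=L^\perp$ and $j=m-r$. We have $r\ge1$, and also $j\ge1$ because $h$ is not constant. By (2.1), there is a neighbourhood $U_0\subseteq U$ of $t_0$ such that $C_t\cap N=\{0\}$ for $t\in U_0$.

Fix $t\in U_0$. The orthogonal projection $P$ onto $L$ is injective on $L_t$, and so maps $L_t$ onto $L$. Given $y\in C_t$, take $y'\in L_t$ with $Py'=Py$. Then $y-y'\in C_t\cap N$, so $y=y'$. Thus $C_t=L_t$ is the graph of a linear map $A_t:L\to N$, and $A_t$ is continuous in $t\in U_0$.

Let $e_1,\dots,e_r$ be a basis of $L$. Choose $\varepsilon>0$ so that $t(a):=h(e_1+a)\in U_0$ for all $a\in N$ with $|a|\le\varepsilon$. Since $e_1+a\in C_{t(a)}$, we have
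$$A_{t(a)}e_1=a .$$
Consequently, $a\mapsto t(a)$ embeds a closed $j$-dimensional ball in $T$, and $\operatorname{tdim}T\ge j$.

For $|a|=\varepsilon$ we have $t(a)\ne t_0$. Hence $L_{t(a)}\cap L=\{0\}$, which means that $A_{t(a)}$ is injective. The vectors
$$a,\ A_{t(a)}e_2,\ \dots,\ A_{t(a)}e_r$$
are therefore linearly independent. Projecting the last $r-1$ of them onto $a^\perp$, we obtain $r-1$ independent continuous tangent fields on a sphere of dimension $j-1$. By Theorem 2.A, $m=j+r\le j+\rho(j)$, and so $j\ge\kappa(m)$. △

For the rest of this section, $E$ is reflexive and strictly convex, $(\Phi,\Psi)$ is admissible, and $\Lambda\subseteq B_E$ is non-empty, closed and convex. In particular, $\Lambda$ is weakly compact. After multiplying the norm of $X$ by a constant, we may assume that $\alpha_\Phi=1$. Then
$$\|y^*\circ\Phi\|\ge\|y^*\|\quad(y^*\in Y^*),\qquad\|\Psi(x)-\Psi(x')\|\le\|x-x'\| .\tag{2.2}$$
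We say that $\lambda\in B_E$ *bounds* $y^*\in Y^*$ if $\sup_{x\in X}y^*(F(x,\lambda))<+\infty$.

**PROPOSITION 2.1.** - *If $\lambda$ bounds $y^*\ne0$ and $\mu$ bounds $z^*$, then*
$$\|y^*+z^*\|\le\|y^*\|\,\|\lambda+\mu\|+\|z^*-y^*\|,\tag{2.3}$$
*and consequently*
$$\|\lambda+\mu\|\ge2-2\,\frac{\|z^*-y^*\|}{\|y^*\|}.\tag{2.4}$$
*In particular, a non-zero functional is bounded by at most one point of $B_E$, and this point lies in $S_E$.*

PROOF. The function
$$y^*(F(x,\lambda))+z^*(F(x,\mu))=(y^*+z^*)(\Phi(x))+y^*(\Psi(x)(\lambda+\mu))+(z^*-y^*)(\Psi(x)\mu)$$
is bounded above in $x$. Take $x=tv$, with $\|v\|=1$ and $t>0$, so that $\|\Psi(x)\|\le\|\Psi(0)\|+t$. Dividing by $t$ and letting $t\to+\infty$, we find
$$(y^*+z^*)(\Phi(v))\le\|y^*\|\,\|\lambda+\mu\|+\|z^*-y^*\| .$$
Taking the supremum over $v$ and using (2.2) gives (2.3).

Inequality (2.4) follows from $\|y^*+z^*\|\ge2\|y^*\|-\|z^*-y^*\|$. For $z^*=y^*$, it gives $\|\lambda+\mu\|=2$. By strict convexity, $\lambda=\mu\in S_E$. △

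**PROPOSITION 2.2.** - *Let $y^*\in Y^*\setminus\{0\}$, $\ell\in E^*$ and $c\in\mathbf R$, and put*
$$f(x,\lambda)=y^*(F(x,\lambda))+\ell(\lambda).$$
*Assume that for each $x\in X$ there is $\lambda\in\Lambda$ with $f(x,\lambda)\le c$. Then there is $\hat\lambda\in\Lambda$ with $f(x,\hat\lambda)\le c$ for all $x\in X$.*

PROOF. We may assume that $\|y^*\|=1$. By (2.2), there are $v_n\in B_X$ with $y^*(\Phi(v_n))\ge1-2^{-n}$ for $n\ge1$. For all $x\in X$ and $\lambda\in\Lambda$, we have
$$f(x+v_n,\lambda)-f(x,\lambda)\ge1-\|\lambda\|-2^{-n}\ge-2^{-n}.\tag{2.5}$$
Put $w_n=v_1+\dots+v_n$. Summing (2.5) gives $f(w_n,\lambda)\ge f(0,\lambda)+n(1-\|\lambda\|)-1$. Hence the convex set
$$\Gamma=\{\lambda\in\Lambda:\sup_nf(w_n,\lambda)<+\infty\}$$
is contained in $S_E$, and so has at most one point.

Fix $x\in X$ and $N\ge1$. For $n\ge N$, put
$$x_n=x+w_n-w_N,\qquad\Lambda_n=\{\lambda\in\Lambda:f(x_n,\lambda)\le c+2^{-n}\}.$$
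These sets are non-empty and weakly compact, and $\Lambda_{n+1}\subseteq\Lambda_n$ by (2.5). Let $\lambda$ be a point common to all of them.

Since $f(\cdot,\lambda)$ is Lipschitzian and $x_n-w_n$ does not depend on $n$, we have $\lambda\in\Gamma$. Thus $\Gamma=\{\hat\lambda\}$, with $\hat\lambda$ independent of $x$ and $N$. From $\hat\lambda\in\Lambda_N$ we get $f(x,\hat\lambda)\le c+2^{-N}$, and it remains to let $N\to\infty$. △

The next proposition reduces (1.1) to the constancy of a single map.

**PROPOSITION 2.3.** - *Let $\varphi:Y\to\mathbf R$ be non-constant, continuous and concave, and let $\gamma:\Lambda\to\mathbf R$ be upper semicontinuous and concave. Assume that the left side $\beta$ of (1.1) is not $-\infty$. Put*
$$C=\{y\in Y:\varphi(y)\ge\beta-\max_\Lambda\gamma\},\qquad\sigma(y^*)=\sup_Cy^*,\qquad\mathcal B=\{y^*\in Y^*:\sigma(y^*)<+\infty\}.$$
*Then $\mathcal B$ is a non-zero convex cone, and there is a map $h:\mathcal B\setminus\{0\}\to\Lambda\cap S_E$ with the following properties:*

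*(a) $y^*(F(x,h(y^*)))\le\sigma(y^*)$ for all $x\in X$, and $h(y^*)$ is the only point of $B_E$ which bounds $y^*$;*

*(b) each set $h^{-1}(\lambda)\cup\{0\}$ is a convex cone;*

*(c) if $h$ is constant, the conclusion of Theorem 1.1 holds.*

PROOF. An upper semicontinuous concave function attains its maximum on the weakly compact convex set $\Lambda$. So $\max\gamma$ exists and $\beta$ is finite. Moreover, the closed convex set
$$D=\{(y,\lambda)\in Y\times\Lambda:\varphi(y)+\gamma(\lambda)\ge\beta\}$$
has the following property:
$$\text{for each }x\in X\text{ there is }\lambda\in\Lambda\text{ with }(F(x,\lambda),\lambda)\in D.\tag{2.6}$$
The projection of $D$ on $Y$ is $C$. A non-constant concave functional on $Y$ is unbounded below, so each of its superlevel sets lies in a closed half-space. Hence $\mathcal B\ne\{0\}$.

For $y^*\in Y^*$ and $\ell\in E^*$, put
$$s(y^*,\ell)=\sup_{(y,\lambda)\in D}\big(y^*(y)+\ell(\lambda)\big).$$
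We have $s(y^*,0)=\sigma(y^*)$. Since $\Lambda$ is bounded, $s(y^*,\ell)$ is finite exactly when $y^*\in\mathcal B$.

Let $y^*\in\mathcal B\setminus\{0\}$. By (2.6) and Proposition 2.2, for each $\ell\in E^*$ there is $\lambda\in\Lambda$ such that
$$y^*(F(x,\lambda))+\ell(\lambda)\le s(y^*,\ell)\qquad\text{for all }x\in X.\tag{2.7}$$
This $\lambda$ bounds $y^*$. By Proposition 2.1, it lies in $S_E$ and does not depend on $\ell$. We call it $h(y^*)$, and (a) follows.

By (a), $h^{-1}(\lambda)\cup\{0\}$ is the set of all elements of $\mathcal B$ which are bounded by $\lambda$. This gives (b).

Now let $h$ have the constant value $\hat\lambda$, and suppose that $(F(x,\hat\lambda),\hat\lambda)\notin D$ for some $x$. By the Hahn–Banach theorem, there is $(y^*,\ell)$ such that
$$y^*(F(x,\hat\lambda))+\ell(\hat\lambda)>s(y^*,\ell).$$
In particular, $y^*\in\mathcal B$. If $y^*=0$, we can replace it by $\varepsilon z^*$, with $z^*\in\mathcal B\setminus\{0\}$ and $\varepsilon>0$ small. The strict inequality is preserved, because $s(\varepsilon z^*,\ell)\le\varepsilon\sigma(z^*)+s(0,\ell)$. So we may assume that $y^*\ne0$, and this contradicts (2.7).

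Hence $\varphi(F(x,\hat\lambda))+\gamma(\hat\lambda)\ge\beta$ for all $x$. The right side of (1.1) never exceeds the left side, so (1.1) follows.

Finally, let $\mu\in\Lambda$ satisfy $\inf_x\varphi(F(x,\mu))>-\infty$. Then the ranges of $F(\cdot,\mu)$ and $F(\cdot,\hat\lambda)$ lie in a common superlevel set of $\varphi$. Thus $\mu$ and $\hat\lambda$ bound the same non-zero functional, and $\mu=\hat\lambda$. △

## 3. Proof and corollaries of Theorem 1.1

If the left side of (1.1) is $-\infty$, there is nothing to prove. Otherwise, we use the notation of Proposition 2.3 and show that $h$ is constant. By (2.4) and local uniform convexity, $h$ is continuous for the norm topologies. Since $Q$ is bounded on $C$, the space
$$V=\{z^*\circ Q:z^*\in Z^*\}$$
is contained in $\mathcal B$.

*Assume (i).* Take a sequence $\{z_n^*\}$ as in Theorem 2.C and put $u_n^*=z_n^*\circ Q$. This sequence is bounded and converges weakly$^*$ to $0$. By the open mapping theorem, $\|u_n^*\|\ge\delta$ for some $\delta>0$. Also, $\sigma(u_n^*)\le M$, where $M=\sup_{y\in C}\|Q(y)\|$.

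Let $y^*\in\mathcal B\setminus\{0\}$ and $0<\varepsilon<\delta/\|y^*\|$. We claim that
$$\lambda_n:=h(\varepsilon y^*+u_n^*)\to h(y^*)\quad\text{in norm.}\tag{3.1}$$
For every $x\in X$, Proposition 2.3(a) gives
$$\varepsilon y^*(F(x,\lambda_n))+u_n^*(F(x,\lambda_n))\le\varepsilon\sigma(y^*)+M .$$
The set $F(x,\Lambda)$ is relatively compact, so $u_n^*\to0$ uniformly on it. Therefore, if $\lambda$ is the weak limit of a subsequence of $\{\lambda_n\}$, then
$$y^*(F(x,\lambda))\le\sigma(y^*)+M/\varepsilon\qquad\text{for all }x\in X.$$
Thus $\lambda$ bounds $y^*$, and $\lambda=h(y^*)$. By reflexivity, the whole sequence converges weakly to $h(y^*)$. All these points lie in $S_E$, so $\|\lambda_n+h(y^*)\|\to2$, and (3.1) follows.

Now take $y_1^*,y_2^*\in\mathcal B\setminus\{0\}$ and a small $\varepsilon>0$. By (2.4),
$$\|h(\varepsilon y_1^*+u_n^*)+h(\varepsilon y_2^*+u_n^*)\|\ge2-\frac{2\varepsilon\|y_1^*-y_2^*\|}{\delta-\varepsilon\|y_1^*\|}.$$
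Let $n\to\infty$, using (3.1), and then let $\varepsilon\to0$. We obtain $\|h(y_1^*)+h(y_2^*)\|=2$, whence $h(y_1^*)=h(y_2^*)$.

*Assume (ii), with $m\le1$.* Here $\kappa(m)=1$, so $\Lambda\cap S_E$ has no connected subset with more than one point. It suffices to show that $\mathcal B\setminus\{0\}$ is connected.

A convex cone deprived of $0$ is connected unless the cone is a line. Suppose that $\mathcal B=\mathbf Ry^*$. The set $C$ is the intersection of the closed half-spaces containing it, so $C=\{y:a\le y^*(y)\le b\}$ for some real $a\le b$. Its complement is then disconnected, contrary to the inf-connectedness of $\varphi$.

*Assume (ii), with $m\ge2$.* The space $V$ has dimension $m$. By Theorem 2.1, $h$ takes a constant value $\hat\lambda$ on $V\setminus\{0\}$. Suppose that $h(y^*)\ne\hat\lambda$ for some $y^*\in\mathcal B\setminus V$, and consider the half-space
$$H=V+[0,+\infty[\,y^*\subseteq\mathcal B .$$
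The map $h$ omits the value $\hat\lambda$ on $H\setminus V$. Otherwise, the convex cone $h^{-1}(\hat\lambda)\cup\{0\}$, which contains $V$, would contain $y^*$.

Define $\tilde h$ on $(V\oplus\mathbf Ry^*)\setminus\{0\}$ by $\tilde h=h$ on $H\setminus\{0\}$ and $\tilde h=\hat\lambda$ on $(-H)\setminus\{0\}$. This map is well defined, continuous and non-constant. Its fibres, with $0$ added, are the convex cones $-H$ and $(h^{-1}(\lambda)\cup\{0\})\cap H$ for $\lambda\ne\hat\lambda$. Theorem 2.1 now gives
$$\operatorname{tdim}(\Lambda\cap S_E)\ge\kappa(m+1)\ge\kappa(m),$$
against (ii). So $h$ is constant in this case too. △

The first corollary is the many-parameter form of Corollary 3.1 of [11].

**COROLLARY 3.1.** - *Let $E$ be reflexive and locally uniformly convex, and let $(\Phi,\Psi)$ be an admissible pair such that each $\Psi(x)$ is compact. Assume either that $\dim Y=\infty$, or that $2\le\dim Y=m<\infty$ and $\dim E\le\kappa(m)$. Let $\theta:[0,+\infty[\to\mathbf R$ be continuous, convex and strictly increasing, and let $\eta:B_E\to\mathbf R$ be lower semicontinuous and convex. Then*
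$$\sup_{x\in X}\inf_{\lambda\in B_E}\big(\theta(\|F(x,\lambda)\|)+\eta(\lambda)\big)=\min_{\lambda\in B_E}\sup_{x\in X}\big(\theta(\|F(x,\lambda)\|)+\eta(\lambda)\big).$$

PROOF. Since $\theta(t)\to+\infty$ as $t\to+\infty$, the functional $\varphi=-\theta(\|\cdot\|)$ has bounded superlevel sets. Apply Theorem 1.1 with $Z=Y$, $\Lambda=B_E$ and $\gamma=-\eta$. △

**COROLLARY 3.2.** - *Let $\dim Y\ge2$, and let $T_1,\dots,T_k:Y\to Y$ be such that $T_\lambda=\sum_i\lambda_iT_i$ is nonexpansive for each $\lambda$ in the Euclidean unit ball $B$ of $\mathbf R^k$. If $\dim Y<\infty$, assume that $k\le\kappa(\dim Y)$. Let $\delta\ge0$, and suppose that for each $x\in Y$ there is $\lambda\in B$ with $\|x-T_\lambda(x)\|\le\delta$. Then there is $\hat\lambda\in B$ with $\|x-T_{\hat\lambda}(x)\|\le\delta$ for all $x\in Y$.*

PROOF. Apply Corollary 3.1 with $X=Y$, $\Phi$ the identity, $\Psi(x)\lambda=-T_\lambda(x)$, $\theta(t)=t$ and $\eta=0$. △

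REMARK 3.1. - Let $Y$ be a complex Banach space of complex dimension at least two. Since $\kappa(4)=2$, Corollary 3.1 applies to $\Phi+\lambda\Psi_0$ with $\lambda$ in the closed complex unit disc, for every $\Psi_0:X\to Y$ with Lipschitz constant at most $1/\alpha_\Phi$.

REMARK 3.2. - Let $\Psi_1,\dots,\Psi_k:X\to Y$ have Lipschitz constants $L_i>0$, with $\alpha_\Phi\sum_iL_i\le1$. Give $\mathbf R^k$ the norm $(\alpha_\Phi\sum_iL_i\lambda_i^2)^{1/2}$. By the Cauchy–Schwarz inequality, $\Psi(x)\lambda=\sum_i\lambda_i\Psi_i(x)$ defines an admissible pair. The cube $\Lambda=[-1,1]^k$ lies in the unit ball and meets the sphere at most in its vertices. So Theorem 1.1 applies with $Z=\{0\}$: for this cube, (1.1) holds for every $k$ and every non-constant, continuous, concave, inf-connected $\varphi$.

## 4. Proofs of Theorems 1.2 and 1.3

PROOF OF THEOREM 1.2. The sufficiency in (a) and (b) follows from Corollary 3.1. In the three counterexamples below, $X=Y$ and $\Phi$ is the identity, so $\alpha_\Phi=1$.

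(a) Let $k>j:=\kappa(m)$ and put $r=m-j$. Then $1\le r\le\rho(j)$. It is enough to treat $k=j+1$, since for larger $k$ we can first project $\lambda$ orthogonally onto $\mathbf R^{j+1}$.

Take the bilinear map of Theorem 2.A and define $M_a:\mathbf R^r\to\mathbf R^j$ by $M_as=s\circ a$. Then $M_a^TM_a=|a|^2I$. For $\lambda=(\tau,a)\in\mathbf R\times\mathbf R^j$, consider the symmetric operator
$$T_\lambda=\begin{pmatrix}\tau I&M_a^T\\ M_a&-\tau I\end{pmatrix}\qquad\text{on }Y=\mathbf R^r\times\mathbf R^j .$$
Its square is block diagonal, with blocks $|\lambda|^2I$ and $\tau^2I+M_aM_a^T$. Hence $\|T_\lambda\|=|\lambda|$, and $\Psi(x)\lambda=-T_\lambda x$ defines an admissible pair.

We show that each $x=(s,t)$ is fixed by some $T_\lambda$ with $|\lambda|=1$. If $s=0$, take $\lambda=(-1,0)$. If $s\ne0$, the linear map $b\mapsto s\circ b$ is injective on $\mathbf R^j$, hence onto. So $t=M_bs$ for some $b$. Take
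$$\tau=\frac{1-|b|^2}{1+|b|^2},\qquad a=\frac{2b}{1+|b|^2}.$$
Then $|\lambda|=1$, and
$$\tau s+M_a^Tt=\frac{1-|b|^2+2|b|^2}{1+|b|^2}\,s=s,\qquad M_as-\tau t=\frac{2-(1-|b|^2)}{1+|b|^2}\,t=t .$$
Thus the left side of (1.2) is $0$.

On the other hand, no $T_\lambda$ is the identity, since its diagonal blocks are $\tau I$ and $-\tau I$. By linearity, the right side of (1.2) is $+\infty$.

(b) Assume that $S_E$ contains a segment $[\lambda_0-d,\lambda_0+d]$ with $d\ne0$. Choose $e^*\in S_{E^*}$ with $e^*(\lambda_0)=1$. Then $e^*(d)=0$, so $\lambda_0$ and $d$ are linearly independent. Choose $d^*\in E^*$ with $d^*(\lambda_0)=0$ and $d^*(d)=1$.

Fix a unit vector $w\in Y$, and let $q(x)$ be the point of $[-1,1]$ nearest to $\langle x,w\rangle$. The map $x\mapsto x-q(x)w$ is nonexpansive. Hence
$$\Psi(x)\lambda=-e^*(\lambda)(x-q(x)w)-d^*(\lambda)w$$
defines an admissible pair, for which
$$F(x,\lambda)=(1-e^*(\lambda))x+\big(e^*(\lambda)q(x)-d^*(\lambda)\big)w .$$
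We have $F(x,\lambda_0+q(x)d)=0$ for all $x$, so the left side of (1.2) is $0$.

If $e^*(\lambda)\ne1$, then $F(\cdot,\lambda)$ is unbounded. If $e^*(\lambda)=1$, then $\sup_x\|F(x,\lambda)\|=1+|d^*(\lambda)|$. So the right side of (1.2) is at least $1$.

(c) Let $Y$ be an $m$-dimensional quotient of $E$, with quotient map $\pi$, and put $\Psi(x)=-\|x\|\pi$. This pair is admissible. Since $\pi(B_E)=B_Y$, for each $x$ there is $\lambda\in B_E$ with $x=\|x\|\pi(\lambda)$. So the left side of (1.2) is $0$.

For fixed $\lambda$, we have $F(x,\lambda)-F(-x,\lambda)=2x$. Hence $F(\cdot,\lambda)$ is unbounded, and the right side of (1.2) is $+\infty$. △

PROOF OF THEOREM 1.3. Again we may assume that the left side of (1.1) is finite and use Proposition 2.3. Since $C$ is bounded, $\mathcal B=Y^*$.

Let $[y_1^*,y_2^*]$ be a segment in $S_{Y^*}$. Apply (2.3) with $y^*=y_1^*$ and $z^*=y_1^*+y_2^*$:
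$$3=\|2y_1^*+y_2^*\|\le\|h(y_1^*)+h(y_1^*+y_2^*)\|+1 .$$
By strict convexity, $h(y_1^*)=h(y_1^*+y_2^*)$. By symmetry, $h(y_1^*)=h(y_2^*)$. The assumption on $Y$ now shows that $h$ is constant on $S_{Y^*}$, hence on $Y^*\setminus\{0\}$. △

The assumption of Theorem 1.3 is clear for polyhedral spaces of dimension at least two. It also holds when $Y^*$ is the $\ell_1$-sum or the $\ell_\infty$-sum of two non-zero spaces. In the first case, each unit vector is joined by a segment of the sphere to a unit vector of one summand, and unit vectors of different summands are joined to each other. In the second case, one moves one coordinate at a time while the other has norm one. This covers $C(K)$ and $L^1(\mu)$.

REMARK 4.1. - In example (a), the map $h$ of Proposition 2.3 is non-constant and takes its values in a sphere of dimension $\kappa(m)$. So Theorem 2.1 is sharp for every $m\ge2$. The fixed spaces of the $T_\lambda$ with $|\lambda|=1$ are the graphs of the maps $M_b$, which underlie the skew fibrations of [8], together with $\{0\}\times\mathbf R^j$. For $m=2,4,8,16$, the usual multiplications give the four Hopf fibrations. Example (c) with $m=k=1$ is, up to a sign, the one in Remark 3.1 of [11].

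REMARK 4.2. - Compactness cannot be dropped from Theorem 1.1: repeat example (c) with $E=Y=\ell_2$ and $\pi$ the identity.

Nor can the bound $1/\alpha_\Phi$ on the Lipschitz constant be increased. Let $E=\mathbf R$, $X=Y$ with $\dim Y\ge2$, $\Phi$ the identity, and $u^*\in S_{Y^*}$. For $\varepsilon>0$, put $\Psi(0)=0$ and
$$\Psi(x)\lambda=-\lambda\Big(1+\varepsilon\frac{|u^*(x)|}{\|x\|}\Big)x\qquad(x\ne0).$$
The Lipschitz constant of $\Psi$ is at most $1+3\varepsilon$, while the two sides of (1.2) are $0$ and $+\infty$.

REMARK 4.3. - In example (b), take $Y=\ell_2$ and let $B_E$ be a square. For $\|\lambda\|<1$, the map $F(\cdot,\lambda)$ is a homeomorphism of $Y$, by the contraction principle. So every strict sublevel set of $-\|F(\cdot,\lambda)\|$ is contractible. Nevertheless, (1.2) fails. Hence Theorems 2.A and 2.1 of [11] do not extend from an interval to a square, even if connectedness of these sets is strengthened to contractibility.

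We end with a question that remains open. Fix $m\ge2$ and a strictly convex space $E$ of dimension $k$. If $k\le\kappa(m)$, then $(E,Y)$ is a minimax pair for every $m$-dimensional $Y$. If $k\ge m$, it is not one for some such $Y$. In the range $\kappa(m)<k<m$, Theorem 1.2 settles the Euclidean case, but we do not know exactly which other norms on $E$ admit a counterexample.

## References

[1] J. F. ADAMS, *Vector fields on spheres*, Ann. of Math. (2), **75** (1962), 603–632.

[2] M. BREŠAR and P. ŠEMRL, *On locally linearly dependent operators and derivations*, Trans. Amer. Math. Soc., **351** (1999), 1257–1275.

[3] J. DIESTEL, *Sequences and Series in Banach Spaces*, Springer, 1984.

[4] D. FERUS, *Totally geodesic foliations*, Math. Ann., **188** (1970), 313–316.

[5] W. HUREWICZ and H. WALLMAN, *Dimension Theory*, Princeton University Press, 1941.

[6] A. HURWITZ, *Über die Komposition der quadratischen Formen*, Math. Ann., **88** (1923), 1–25.

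[7] E. KOHLBERG and A. NEYMAN, *Asymptotic behavior of nonexpansive mappings in normed linear spaces*, Israel J. Math., **38** (1981), 269–275.

[8] V. OVSIENKO and S. TABACHNIKOV, *On fibrations with flat fibres*, Bull. London Math. Soc., **45** (2013), 625–632.

[9] J. RADON, *Lineare Scharen orthogonaler Matrizen*, Abh. Math. Sem. Univ. Hamburg, **1** (1922), 1–14.

[10] B. RICCERI, *On the infimum of certain functionals*, arXiv:1602.07158.

[11] B. RICCERI, *Miscellaneous applications of certain minimax theorems II*, arXiv:1810.08957.

[12] B. RICCERI, *Minimax theorems in a fully non-convex setting*, arXiv:1812.06826.

[13] B. RICCERI, *On the infimum of the upper envelope of certain families of functions*, arXiv:2410.07450.

[14] E. H. SPANIER, *Algebraic Topology*, McGraw-Hill, 1966.
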